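# How Much Can Entropy Guidance Accelerate Sampling in Discrete Spaces?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Entropic Discrete Langevin Proposal couples a discrete sampler to a Gaussian auxiliary variable in order to steer it toward flat modes. Its Metropolis-adjusted version, EDMALA, has the same discrete stationary law as the unguided sampler DMALA, so any benefit must come from moving faster. We bound this benefit for every target on the binary cube. If EDMALA with flatness parameter $\eta$ crosses a cut with stationary probability $Q$, then DMALA with an explicitly shifted stepsize crosses it with probability at least $Q^{\nu}$, where $\nu=1+\eta^{-1/2}+O(\eta^{-1})$ as $\eta\to\infty$. The inequality has no prefactor, does not depend on the dimension, and assumes nothing about the energy. The order of $\nu-1$ is optimal, and no other fixed stepsize admits such a bound. The cost of guidance has no comparable limit. On every target, EDMALA flips only $O(d^{2/3})$ of the $d$ coordinates per step on average, and on an Ising model it can be exponentially slower than DMALA.

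## 1 Introduction

Gradient-based samplers are a standard tool for high-dimensional discrete distributions. The Discrete Langevin Proposal (DLP) of Zhang et al. (2022) updates all coordinates from a single gradient. With a Metropolis-Hastings (MH) step, it gives the sampler DMALA.

Mohanty et al. (2025) added a continuous guiding variable whose marginal log-density is the local entropy of the target. The resulting Entropic Discrete Langevin Proposal (EDLP) is meant to favor flat modes. By their Lemma 4.1, however, the discrete marginal of the joint law is the original target. At equilibrium, EDMALA and DMALA therefore spend the same fraction of time in every mode, flat or sharp. What guidance can change is how often a mode is entered and left. This suggests a question: *can the guiding variable carry the sampler across a barrier that DMALA cannot cross?*

In this paper, we show that the gain is at most a fixed power. Guidance has two effects on the proposal. It enlarges the stepsize, which DMALA can imitate, and it distorts the flip probabilities, which DMALA cannot. The distortion turns out to be controlled by the same quantity that causes MH rejections, so proposals that differ much from those of DMALA are rarely accepted. Our contributions are the following.

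- We prove a dimension-free power-law comparison between EDMALA with stepsize $\alpha$ and DMALA with stepsize $\alpha_*$, where $1/\alpha_*=1/\alpha-1/(4\eta)$. It holds for every energy and transfers warm-start mixing times (Theorem 5.2).
- We show that a polynomial gain does occur, even against the best stepsize. As $\eta\to\infty$, the optimal exponent lies between $1+\frac12\eta^{-1/2}$ and $1+\eta^{-1/2}$, up to $O(\eta^{-1})$. Against any fixed stepsize other than $\alpha_*$, the gain can be superpolynomial (Theorem 5.3).
- We prove a target-independent speed limit for EDMALA (Theorem 5.4). Its order is attained on a flat target, and it leads to an exponential slowdown on a Curie–Weiss model (Section 6).

## 2 Related Works

**Gradient-Based Discrete Sampling.** DLP builds on informed proposals (Zanella, 2020; Grathwohl et al., 2021). Minorization bounds are known for DMALA (Pynadath et al., 2024), for EDMALA (Mohanty et al., 2025), and for later hybrid samplers (Mohanty and Zhang, 2026; Li and Zhang, 2026). They treat one sampler at a time and deteriorate exponentially with the dimension, so they do not rank the samplers. Gissler et al. (2026) prove contraction results for discrete Langevin algorithms under conditions on the score. Sun et al. (2022) found the scale $d^{2/3}$ for locally balanced proposals, asymptotically and for product targets.

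**Flatness-aware Sampling.** Local entropy was developed for optimization by Baldassi et al. (2016) and Chaudhari et al. (2019). The Gaussian coupling used in EDLP comes from Entropy-MCMC (Li and Zhang, 2024).

**Comparison of Markov Chains.** The closest earlier result is Proposition 1 of Titsias and Papaspiliopoulos (2018): an auxiliary-variable sampler is dominated, in the order of Peskun (1973), by the sampler that uses the averaged proposal. Grazzi et al. (2026) apply this to random stepsizes, and prove a converse when the MH ratio varies by a bounded factor. Predescu (2007) bounds acceptance rates by the Rényi divergence of order $1/2$ between forward and reverse moves. Lemma 4.2 uses both the averaging and the divergence idea. Our passage from flows to mixing times follows the weak Poincaré method of Andrieu et al. (2022).

These results do not compare EDMALA with DMALA. The averaged EDLP proposal is not a DLP, and in high dimension it can be nearly singular to every DLP for the same energy. Indeed, Theorem 5.3 shows that no Peskun ordering holds, even up to factors polynomial in $d$. To our knowledge, Theorems 5.2–5.4 are new.

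## 3 Preliminaries

**Target Distribution.** Let $\Theta=\{0,1\}^d$ and $\pi(x)\propto e^{U(x)}$, where $U$ is any differentiable function on $\mathbb R^d$. We write $x$ and $y$ for the variables called $\theta$ and $\theta_a$ by Mohanty et al. (2025). Put $e_i=1-2x_i$, the direction in which coordinate $i$ can flip. Let $\sigma(v)=1/(1+e^{-v})$, and let $G$ be a standard Gaussian with density $\varphi$.

**Discrete Langevin Proposal.** With stepsize $\beta$, the proposal $q_\beta(\cdot\mid x)$ flips the coordinates independently with probabilities
$$\sigma\Big(\tfrac12 e_i\,\partial_iU(x)-\tfrac1{2\beta}\Big).\tag{1}$$
DMALA is the MH chain for $\pi$ with this proposal.

**Entropic Discrete Langevin Proposal.** The joint target is $\tilde\pi(x,y)=\pi(x)\,\mathcal N(y;x,\eta I)$. Put $a_i(x)=\frac12e_i\,\partial_iU(x)-\frac1{2\alpha}$. From $(x,y)$, EDLP flips the coordinates independently with probabilities
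$$\sigma\Big(a_i(x)+\frac{e_i(y_i-x_i)}{2\eta}\Big),\tag{2}$$
and proposes $y'=y+\frac{\alpha_a}{2\eta}(x-y)+\sqrt{\alpha_a}\,\xi$ with $\xi\sim\mathcal N(0,I)$. EDMALA accepts or rejects $(x',y')$ jointly.

The Gibbs-like-update (GLU) version first redraws $y\sim\mathcal N(x,\eta I)$, and then makes the MH move (2) with $y'=y$. We treat it as the case $\alpha_a=0$. The subscript $E$ refers to either version, and the subscript $\beta$ refers to DMALA.

**Flows and Mixing.** For $x\ne x'$, the flow $Q(x,x')$ is the stationary probability that the discrete variable is at $x$ and moves to $x'$ in one step. It is symmetric by reversibility. We write
$$Q(C,C^c)=\sum_{x\in C,\;x'\notin C}Q(x,x'),\qquad \mathcal E(f)=\frac12\sum_{x\neq x'}Q(x,x')\big(f(x)-f(x')\big)^2 .$$
The warm-start mixing time $\tau(\varepsilon)$ is the least $T\ge1$ such that $\|\mathrm{Law}(x_T)-\pi\|_{TV}\le\varepsilon$ whenever $\mathrm{Law}(x_0)\le2\pi$ and $y_0\sim\mathcal N(x_0,\eta I)$. The same quantity for the lazy kernel $(I+P)/2$ is $\tau^{\rm lazy}$. Throughout, $\varepsilon\in(0,1/4)$ is fixed.

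## 4 The Mechanism of Entropy Guidance

### 4.1 Averaged Proposal: The Effective Stepsize

Put $s=1/(2\sqrt\eta)$. Under $\tilde\pi$, the coupling adds independent copies of $sG$ to the logits in (2). Averaging over $y$ gives a product proposal $\bar q(\cdot\mid x)$, which flips coordinate $i$ with probability $R(a_i(x))$, where
$$R(a)=\mathbb E\,\sigma(a+sG).$$
We call this probability the *rate* of the coordinate. For small rates, $R(a)\approx\sigma(a+s^2/2)$. The right side is the flip probability (1) at the stepsize $\alpha_*$ defined by
$$\frac1{\alpha_*}=\frac1\alpha-\frac1{4\eta}.$$
If $\alpha\ge4\eta$, then $1/\alpha_*\le0$. Formula (1) still defines a valid proposal in that case, and Theorem 5.2 applies to it.

To control the error in this approximation, measure $y_i$ from the midpoint of the edge being crossed:
$$u_i=e_i\,(y_i-\tfrac12)/\sqrt\eta .$$
For a coordinate with $a_i(x)=a$, define the *lag* $m(a)=-\mathbb E[u_i\mid\text{a flip of } i\text{ is proposed}]$.

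**Lemma 4.1.** *For every $a\in\mathbb R$,*
$$sR(a)\le m(a)\le s,\qquad 0\le\Delta(a):=a+\frac{s^2}2-\log\frac{R(a)}{1-R(a)}\le s\,m(a).$$

### 4.2 Metropolis Step: The Cost of Lagging

When a flip is proposed, the auxiliary variable lies on average short of the midpoint. In the reverse move it lies on the other side. The MH step penalizes this mismatch. Define
$$F(x,x')=\pi(x)\,\bar q(x'\mid x),\qquad V(x,x')=\sum_{i:\,x_i\ne x_i'}m\big(a_i(x)\big)^2 .$$

**Lemma 4.2.** *If $0\le\alpha_a\le2\eta$, then for all $x\ne x'$ and $t\in(0,1)$,*
$$Q_E(x,x')\le\Big(F(x,x')\,e^{-tV(x,x')/2}\Big)^{1-t}F(x',x)^{t}.$$

The lag thus bounds the departure from DLP in Lemma 4.1 and forces rejections in Lemma 4.2.

## 5 Theoretical Analysis

We make one assumption, which concerns only the hyperparameters. All proofs are in Appendix A.

**Assumption 5.1.** $0\le\alpha_a\le2\eta$.

This says that the drift of $y$ does not overshoot $x$. The settings tabulated by Mohanty et al. (2025) have $\alpha_a\le\eta/100$. We do not need a Lipschitz gradient, concavity, or a compact range for $y$.

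### 5.1 Comparison of EDMALA with DMALA

Define
$$\kappa=se^{s^2/2}=\frac{e^{1/(8\eta)}}{2\sqrt\eta},\qquad \nu=(1+\kappa)(1+\kappa+3\kappa^2).$$

**Theorem 5.2.** *Under Assumption 5.1, for all $d,U,\alpha,\eta$ and every $f:\Theta\to[0,1]$,*
$$\mathcal E_{\alpha_*}(f)\ \ge\ \mathcal E_E(f)^{\nu}.$$
*In particular, $Q_{\alpha_*}(C,C^c)\ge Q_E(C,C^c)^\nu$ for every $C\subseteq\Theta$. Moreover,*
$$\tau^{\rm lazy}_{\alpha_*}(4\varepsilon)\le\big(\tau_E(\varepsilon)/\varepsilon\big)^{\nu}+2 .$$

For example, $\nu<4$ at $\eta=1$ and $\nu<1.84$ at $\eta=4$. For fixed $\eta$, if EDMALA mixes in polynomial time from warm starts, then so does lazy DMALA. The set $C$ is arbitrary, so the bound applies to flat modes under any definition of flatness.

The next result shows that both the power and the shifted stepsize are needed. Put
$$\nu_-=\Big(1+\tfrac12\sqrt{e^{-1/(4\eta)}-e^{-1/(2\eta)}}\Big)^2 .$$
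Then $\nu_->1$ for every $\eta$, and $\nu_-=1+\frac12\eta^{-1/2}+O(\eta^{-1})$ as $\eta\to\infty$.

**Theorem 5.3.** *Fix $\eta>0$ and $0<\alpha<4\eta$. For each part below there are multilinear energies $U_n$, in dimension $O(n^5)$, and sets $C_n$ with $\pi(C_n)\to1/2$, such that the stated bounds hold for large $n$. The bounds on $Q_E$ hold for GLU, and for EDMALA with all sufficiently small $\alpha_a$ (depending on $n$).*

*(a) Given $1\le\nu'<\nu_-$, there is $I>0$ such that, with $T_n=e^{In}$,*
$$Q_E(C_n,C_n^c)\ge T_n^{-1},\qquad \sup_{\beta>0}Q_\beta(C_n,C_n^c)\le T_n^{-\nu'} .$$
*Lazy GLU has $\tau(\varepsilon)\le T_n$. DMALA, lazy or not, has $\tau(\varepsilon)\ge T_n^{\nu'}$ at every stepsize $\beta>0$.*

*(b) We have $Q_E(C_n,C_n^c)\ge c/n$, while $Q_\beta(C_n,C_n^c)\le e^{-c_\beta n^2}$ for each fixed positive $\beta\ne\alpha_*$. Here $c,c_\beta>0$.*

For a multilinear energy, the partial derivatives are the exact single-flip energy differences. These separations therefore do not rely on misleading gradients. Part (b) includes $\beta=\alpha$, so an experiment that runs both samplers at the same nominal stepsize mixes the effect of guidance with the effect of a larger step.

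### 5.2 A Speed Limit for EDMALA

Let $\bar\eta=\max(\eta,1/4)$, and let $J=\|x_1-x_0\|_1$ be the number of coordinates changed in one stationary step.

**Theorem 5.4.** *Under Assumption 5.1, for all $d,U,\alpha,\eta$ and all $j>0$, both EDMALA and GLU satisfy*
$$\Pr(J\ge j)\le\exp\Big(-\frac{j^3}{64\,\bar\eta\,d^2}\Big),\qquad \mathbb EJ\le4\,\bar\eta^{1/3}d^{2/3}.$$

In optimal scaling results, the exponent $2/3$ arises from the variation of the target. Here it arises from the coupling, and no choice of target removes it.

## 6 Examples

### 6.1 A Perfectly Flat Target

For $U=0$, DMALA accepts every proposal, so $\mathbb EJ=d\,\sigma(-1/(2\beta))$ is linear in $d$. For the entropic samplers, Theorem 5.4 has the right order in both $d$ and $\eta$.

**Proposition 6.1.** *Let $U=0$ and $1/4\le\eta\le d$. For a suitable $\alpha$ and all sufficiently small $\alpha_a\ge0$, we have $\mathbb EJ\ge c\,\eta^{1/3}d^{2/3}$, where $c>0$ is an absolute constant.*

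On a flat landscape, optimally tuned guidance therefore loses a factor of order $(d/\eta)^{1/3}$ in jump distance.

### 6.2 A Curie–Weiss Model

Theorem 5.2 has no converse, even for a strongly concave quadratic energy. Let
$$U(x)=-\sum_{i<j}(x_i-x_j)^2-4\log d\;\big\|x-\tfrac12\mathbf 1\big\|^2 .$$
The second term is constant on $\Theta$. Its gradient makes DLP propose the jump between the two modes.

**Proposition 6.2.** *Fix $\beta>0$. For large $d$ we have $\tau^{\rm lazy}_\beta(\varepsilon)=1$, while $\tau_E(\varepsilon)\ge c_\varepsilon\,e^{d/(64\bar\eta)}$ for all hyperparameters satisfying Assumption 5.1.*

### 6.3 A Rare Trap

The warm start in Theorem 5.2 cannot be dropped. Guidance can give a superpolynomial gain in escaping from a state of negligible mass.

**Proposition 6.3.** *Fix $0<\alpha<4\eta$. For large even $n$ there is a smooth energy in dimension $n+n^5$ on which GLU has worst-case mixing time $O(n^{3/2})$, while DMALA has worst-case mixing time at least $e^{cn}$ at every stepsize $\beta>0$.*

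## 7 Discussion

### 7.1 Limitations

Our results concern binary variables and Metropolis-adjusted samplers. The general bounds describe stationary flows and warm starts, so they do not contradict advantages observed in short runs. The upper and lower bounds on the optimal exponent differ by a factor of two in the coefficient of $\eta^{-1/2}$, and $\nu$ grows rapidly as $\eta\to0$. In Theorem 5.3(a), the gain in flow is proved for both entropic samplers, but the gain in mixing time is proved only for GLU.

### 7.2 Conclusion

Against DMALA at the stepsize $\alpha_*$, entropy guidance can reduce a warm-start mixing time $T$ to about $T^{1/\nu}$ at best, and it can increase that time exponentially. DMALA at $\alpha_*$ needs no auxiliary variable and no further tuning. It is the appropriate baseline for evaluating EDMALA.

## References

- C. Andrieu, A. Lee, S. Power, A. Q. Wang (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.
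- C. Baldassi et al. (2016). Unreasonable effectiveness of learning neural networks. *PNAS* 113.
- H. J. Brascamp, E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- P. Chaudhari et al. (2019). Entropy-SGD: biasing gradient descent into wide valleys. *J. Stat. Mech.*
- A. Gissler, S. Saremi, F. Bach (2026). Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- W. Grathwohl et al. (2021). Oops I took a gradient: scalable sampling for discrete distributions. *ICML*.
- S. Grazzi, S. Livingstone, L. Riou-Durand (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.
- B. Li, R. Zhang (2024). Entropy-MCMC: sampling from flat basins with ease. *ICLR*.
- G. Li, R. Zhang (2026). Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123.
- P. Mohanty, R. Bhattacharya, R. Zhang (2025). Entropy-guided sampling of flat modes in discrete spaces. arXiv:2505.02296.
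- P. Mohanty, R. Zhang (2026). Slithering through gaps: capturing discrete isolated modes via logistic bridging. arXiv:2604.10821.
- P. H. Peskun (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.
- C. Predescu (2007). Entropic effects in large-scale Monte Carlo simulations. arXiv:physics/0703225.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
- P. Pynadath et al. (2024). Gradient-based discrete sampling with automatic cyclical scheduling. *NeurIPS*.
- H. Sun, H. Dai, D. Schuurmans (2022). Optimal scaling for locally balanced proposals in discrete spaces. *NeurIPS*.
- M. K. Titsias, O. Papaspiliopoulos (2018). Auxiliary gradient-based sampling algorithms. *J. R. Stat. Soc. B* 80.
- G. Zanella (2020). Informed proposals for local MCMC in discrete spaces. *JASA* 115.
- R. Zhang, X. Liu, Q. Liu (2022). A Langevin-like sampler for discrete distributions. *ICML*.

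## Appendix A. Proofs

For $c\in\mathbb R$, define the probability density
$$\rho_c(u)=\frac{\varphi(u)\,\sigma(-c-su)}{1-R(c)} .$$
We use two classical facts. Convolutions of log-concave functions are log-concave (Prékopa, 1973). A density on $\mathbb R$ of the form $\varphi\times(\text{log-concave})$ has variance at most $1$ (Brascamp and Lieb, 1976). Applying the second fact to every exponential tilt of $\rho_c$ gives
$$\mathbb E_{\rho_c}e^{\lambda u}\le\exp\big(\lambda\,\mathbb E_{\rho_c}u+\lambda^2/2\big)\qquad(\lambda\in\mathbb R).\tag{3}$$

### A.1 Proof of Lemma 4.1

Write $G=e_i(y_i-x_i)/\sqrt\eta$, so that $u_i=G-s$. Since $\sigma(v)=e^v\sigma(-v)$,
$$\varphi(u+s)\,\sigma(a+s^2+su)=e^{a+s^2/2}\,\varphi(u)\,\sigma(-a-s^2-su).$$
Hence $u_i\sim\rho_{a+s^2}$ given a proposed flip, and
$$R(a)=e^{a+s^2/2}\big(1-R(a+s^2)\big).\tag{4}$$

Let $H=R'/(1-R)$. Gaussian integration by parts gives $\mathbb E_{\rho_c}u=-sH(c)$, so $m(a)=sH(a+s^2)$. From $\sigma'=\sigma(1-\sigma)$ we get $H(c)=\mathbb E_{\rho_c}\sigma(c+su)$. Therefore
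$$H(a+s^2)=\frac{\mathbb E\,\sigma(a+sG)^2}{\mathbb E\,\sigma(a+sG)}\in[R(a),1],$$
which proves the first claim.

The function $1-R$ is a convolution of log-concave functions, so $H$ is nondecreasing. By (4),
$$\Delta(a)=\log\frac{1-R(a)}{1-R(a+s^2)}=\int_a^{a+s^2}H(c)\,dc\in[0,\;s\,m(a)].\qquad\square$$

### A.2 Proof of Lemma 4.2

Let $g$ be the stationary density of the *current* auxiliary variable, given that $x\to x'$ is proposed. Let $\tilde g$ be the stationary density of the *proposed* auxiliary variable, given that $x'\to x$ is proposed. Both are product densities.

The MH flow between $(x,y)$ and $(x',y')$ is the minimum of the forward and reverse proposal flows. Integrating over $y'$ inside the minimum gives
$$Q_E(x,x')\le\int\min\{F(x,x')g,\;F(x',x)\tilde g\}\,dy,\tag{5}$$
with equality for GLU. Hence
$$Q_E(x,x')\le F(x,x')^{1-t}F(x',x)^t\prod_i\int g_i^{1-t}\tilde g_i^{\,t}.$$
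Every factor in the product is at most $1$ by Hölder's inequality. We improve this for a flipped coordinate, working in the variable $u=u_i$ with $m=m(a_i(x))$.

Under $g_i$, inequality (3) gives
$$\mathbb E\,e^{\lambda u}\le e^{-\lambda m+\lambda^2/2}.\tag{6}$$
Put $h=\alpha_a/\eta\in[0,2]$. In the variable $u$, the vertex $x_i'$ lies at $s$. The reverse move starts its auxiliary variable at $-u'$, where $u'\sim\rho_{a_i(x')+s^2}$. So under $\tilde g_i$,
$$u=-(1-h/2)\,u'+hs/2+\sqrt h\,G,$$
with $G$ independent of $u'$. We have $\mathbb Eu'\le0$ and $(1-h/2)^2+h=1+h^2/4$. For $0\le\lambda\le s$, inequality (3) therefore gives
$$\mathbb E\,e^{-\lambda u}\le\exp\Big(-\frac{\lambda hs}2+\frac{\lambda^2h^2}8+\frac{\lambda^2}2\Big)\le e^{\lambda^2/2}.\tag{7}$$

Since $0\le m\le s$, Hölder's inequality together with (6) and (7) yields
$$\int g_i^{1-t}\tilde g_i^{\,t}\le\Big(\int g_i\,e^{tmu}\Big)^{1-t}\Big(\int\tilde g_i\,e^{-(1-t)mu}\Big)^{t}\le e^{-t(1-t)m^2/2}.$$
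Multiplying over the flipped coordinates completes the proof. $\square$

### A.3 Proof of Theorem 5.2

In this subsection, fix
$$t=\frac\kappa{1+\kappa},\qquad\lambda=\frac1{\kappa(1+3\kappa)},\qquad\text{so that}\qquad\frac1\nu=\frac{(1-t)\lambda}{1+\lambda}.$$

**Lemma A.1.** *For $a\in\mathbb R$, let $\bar b$ and $b_*$ be the Bernoulli laws with means $R(a)$ and $\sigma(a+s^2/2)$. Then*
$$\sum_{z\in\{0,1\}}b_*(z)\Big(\frac{\bar b(z)}{b_*(z)}\,e^{-t\,m(a)^2z/2}\Big)^{1+\lambda}\le1 .$$

*Proof.* Write $p=R(a)$, $m=m(a)$, $\Delta=\Delta(a)$ and $D=(1+\lambda)tm^2/2$. We have $\bar b(z)/b_*(z)=e^{-\Delta z}(1+p(e^\Delta-1))$. The sum therefore equals
$$\big(1+p(e^\Delta-1)\big)^\lambda\big(1+p(e^{-\lambda\Delta-D}-1)\big)\le\exp\Big(p\big[\lambda(e^\Delta-1)+e^{-\lambda\Delta-D}-1\big]\Big).$$

For $0\le v\le s^2$ we have $\lambda(e^v-1)\le\lambda\kappa^2=\kappa/(1+3\kappa)<1$. So we may define
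$$\psi(v)=-\log\big(1-\lambda(e^v-1)\big)-\lambda v .$$
The square bracket is nonpositive exactly when $\psi(\Delta)\le D$.

We have $\psi(0)=\psi'(0)=0$. Using $(1-w)^2\ge1-2w$ with $w=\kappa/(1+3\kappa)$, we find on $[0,s^2]$ that
$$\psi''(v)=\frac{\lambda(1+\lambda)e^v}{(1-\lambda(e^v-1))^2}\le\lambda(1+\lambda)e^{s^2}\,\frac{1+3\kappa}{1+\kappa}=\frac{(1+\lambda)t}{s^2}.$$
Lemma 4.1 gives $0\le\Delta\le sm\le s^2$. Hence $\psi(\Delta)\le(1+\lambda)t\Delta^2/(2s^2)\le D$. $\square$

**Lemma A.2.** *(i) For any sampler of Section 3, lazy or not, and any $f:\Theta\to[0,1]$,*
$$\mathrm{Var}_\pi f\le\varepsilon+\tau(\varepsilon)\,\mathcal E(f).$$
*(ii) Suppose a $\pi$-reversible chain on $\Theta$ has $\mathcal E(f)\ge c>0$ for all $f:\Theta\to[0,1]$ with $\mathrm{Var}_\pi f\ge2\varepsilon$. Then $\tau^{\rm lazy}(4\varepsilon)\le1/c+2$.*

*Proof.* (i) Let $P$ be the kernel, $f_0=f-\pi f$ and $T=\tau(\varepsilon)$. The initial law $(1+f_0)\pi$ is at most $2\pi$, so $\langle f_0,P^Tf_0\rangle\le\varepsilon$. Since $1-v^T\le T(1-v)$ on $[-1,1]$, the spectral theorem gives $\langle f_0,(I-P^T)f_0\rangle\le T\mathcal E(f)$. Add the two inequalities.

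(ii) The kernel $\hat P=(I+P)/2$ has spectrum in $[0,1]$, so $\mathrm{Var}f-\mathrm{Var}\,\hat Pf\ge\mathcal E(f)/2$. The variance starts at no more than $1/4$, and it drops by at least $c/2$ per step until it is below $2\varepsilon$. Thus $\mathrm{Var}\,\hat P^kf<2\varepsilon$ for $k=\lceil1/(2c)\rceil$ and all $f:\Theta\to[0,1]$. For an initial law $2w\pi$ with $0\le w\le1$, the error in the mean of $f$ at time $2k$ is $2\,\mathrm{Cov}(\hat P^kw,\hat P^kf)\le4\varepsilon$. $\square$

*Proof of Theorem 5.2.* Put $F_*(x,x')=\pi(x)q_{\alpha_*}(x'\mid x)$ and $W=(F/F_*)e^{-tV/2}$. Applying Lemma A.1 to each coordinate gives
$$\sum_{x,x'}F_*W^{1+\lambda}\le1 .$$

Orient each unordered pair $\{x,x'\}$ so that $F_*(x,x')\le F_*(x',x)$. On an oriented pair, $Q_{\alpha_*}(x,x')=F_*(x,x')$. Lemma 4.2 then reads
$$Q_E(x,x')\le Q_{\alpha_*}(x,x')^{1/\nu}\;\big(F_*W^{1+\lambda}\big)(x,x')^{\frac{1-t}{1+\lambda}}\;F(x',x)^t .$$
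The three exponents add up to $1$, and each of the last two bases has total sum at most $1$. Multiply by $(f(x)-f(x'))^2\le1$, sum over the oriented pairs, and apply Hölder's inequality:
$$\mathcal E_E(f)\le\Big(\sum Q_{\alpha_*}(x,x')\,|f(x)-f(x')|^{2\nu}\Big)^{1/\nu}\le\mathcal E_{\alpha_*}(f)^{1/\nu}.$$
Taking $f=\mathbf 1_C$ gives the statement about cuts.

If $\mathrm{Var}_\pi f\ge2\varepsilon$, Lemma A.2(i) now gives $\mathcal E_{\alpha_*}(f)\ge(\varepsilon/\tau_E(\varepsilon))^\nu$. Lemma A.2(ii) gives the mixing bound. $\square$

### A.4 Proof of Theorem 5.3

Put $\omega=e^{s^2}$, $\delta=\omega-1$ and $\zeta=\omega\sqrt\delta$, so that $\nu_-=(1+\delta/(2\zeta))^2$. Implicit constants in this subsection may depend on $\eta$ and $\alpha$.

Consider a coordinate of rate $r=R(a)$, and write $b=a+s^2/2$. DMALA flips it with probability $\sigma(b+v)$, where
$$v=\frac1{2\alpha_*}-\frac1{2\beta}\le\frac1{2\alpha_*}.$$
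Since $R(a)=e^b-\omega e^{2b}+O(e^{3b})$, we have, as $r\to0$ and uniformly in $\beta>0$,
$$\sigma(b)=r+\delta r^2+O(r^3),\qquad\sigma(b+v)=e^vr\,(1+O(r)).\tag{8}$$

For GLU, put $\ell_i=\log(g_i/\tilde g_i)$ and $\ell=\sum_i\ell_i$. Equality in (5) becomes
$$Q_E(x,x')=\mathbb E_g\min\{F(x,x'),\,F(x',x)e^{-\ell}\}.\tag{9}$$

**Lemma A.3.** *Let coordinate $i$ have rates $r,r'\le1/2$ at $x,x'$.*

1. *If $i$ is not flipped and $r=r'$, then $\ell_i=0$.*
2. *In all cases, $\mathbb E_g\ell_i$ and $\mathbb E_g\ell_i^2$ are $O(r^2+r'^2)$.*
3. *If $i$ is flipped, one rate equals $p$, and the other tends to $0$, then $\mathbb E_g\ell_i$ converges. The limit is $\frac12\zeta^2p^2(1+o(1))$ as $p\to0$.*

*Moreover, for any fixed energy, every EDMALA flow converges to the corresponding GLU flow as $\alpha_a\downarrow0$.*

*Proof.* For an unflipped coordinate, the two densities in the variable $e_i(y_i-x_i)/\sqrt\eta$ are $\rho_{a_i(x)}$ and $\rho_{a_i(x')}$. This gives (1). For a flipped coordinate, they are $\rho_{a_i(x)+s^2}(u)$ and $\rho_{a_i(x')+s^2}(-u)$.

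A rate $r=R(a)\le1/2$ has $a\le0$ and $r\ge\sigma(a)/2\ge e^a/4$. So the corresponding index $c$ satisfies
$$e^c\le4\omega r,\qquad\rho_c\le2\varphi/\sigma(-s^2).\tag{10}$$
The definition of $\rho_c$ also gives
$$|\log(\rho_c/\varphi)|\le e^c(e^{su}+\sqrt\omega),\qquad\lim_{c\to-\infty}e^{-c}\log(\rho_c/\varphi)=\sqrt\omega-e^{su}.$$
Finally,
$$\mathbb E_g\ell_i=\int g_i(\ell_i+e^{-\ell_i}-1),\qquad0\le g_i(\ell_i+e^{-\ell_i}-1)\le\tfrac12(g_i+\tilde g_i)\ell_i^2.\tag{11}$$
These bounds give (2). By dominated convergence, the limit in (3) exists and is asymptotic to $\frac12e^{2c}\,\mathrm{Var}(e^{sG})$, where $c$ is the index belonging to the rate $p$. Since $e^{2c}\sim\omega p^2$ and $\mathrm{Var}(e^{sG})=\omega\delta$, this gives (3).

For the last claim, fix $x,x',y,\xi$. As $\alpha_a\downarrow0$ we have $y'\to y$, and the ratio of the two Gaussian proposal densities is $\exp(O(\sqrt{\alpha_a}))$. The acceptance probability thus converges to that of GLU, and dominated convergence applies. $\square$

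**Construction for (a).** Fix a small $p>0$, and set
$$z=p-\zeta p^2,\quad k=\lfloor nz\rfloor,\quad k'=\lfloor np\rfloor,\quad n'=n-k+k',\quad K=n^2,\quad N=n^5 .$$
Take two blocks of $2N$ coordinates each. Let $\Sigma(i,j)$ be the shell of states with $i$ ones in block 1 and $j$ ones in block 2. Put
$$A=\Sigma(n,N),\qquad B=\Sigma(n',N-K).$$

We define $U$ to be constant on each shell and extend it multilinearly. Then $e_i\partial_iU(x)$ is the change in $U$ caused by flipping coordinate $i$. Set $U=-\log|A|$ on $A$ and $U=-\log|B|$ on $B$.

The *satellites* of $A$ are $\Sigma(n\pm1,N)$ and $\Sigma(n,N-1)$. Those of $B$ are $\Sigma(n'\pm1,N-K)$ and $\Sigma(n',N-K+1)$. Choose the six values of $U$ on the satellites to produce the following rates.

| | ones of block 1 | zeros of block 1 | block 2 |
|---|---|---|---|
| at $A$ | $p$ | $nz/(2N)$ | $K/N$ for the ones |
| at $B$ | $p$ | $nz/(2N)$ | $K/N$ for the zeros |

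On all remaining shells, which we call the *floor*, set $U=-L$. For each $n$, we take $L$ so large that the following two quantities are at most $e^{-n^3}$:

- the mass of the floor;
- the probability, from any state off the floor, of proposing any coordinate whose single flip leads to the floor, under $\bar q$ and under every $q_\beta$ with $\beta>0$.

Suppose a satellite is reached through $j$ coordinates of rate $r$, and $j'$ coordinates lead back. Its mass is then $O(jr^2/j')$, which is $O(n/N)$ in all six cases. So $\pi(A)$ and $\pi(B)$ tend to $1/2$. Let $C_n$ be the union of $A$ and its satellites.

**Flow of the entropic samplers.** Call a move from $A$ *designated* if it deletes $k$ ones and adds $k'$ ones in block 1, and deletes $K$ ones and adds none in block 2. Such a move ends in $B$. All designated moves have the same flow by symmetry. Let $Q^\circ$ be their total GLU flow.

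By (9), $Q^\circ=\mathbb E_g\min\{F_+,F_-e^{-\ell}\}$, where $F_+$ and $F_-$ are the total forward and reverse proposal masses. With $\mathrm{Bin}$ denoting the binomial mass function,
$$F_+\sim\tfrac12\,\mathrm{Bin}(k;n,p)\;\mathrm{Bin}\big(k';2N-n,\tfrac{nz}{2N}\big)\;\mathrm{Bin}\big(K;N,\tfrac KN\big),$$
$$F_-\sim\tfrac12\,\mathrm{Bin}(k';n',p)\;\mathrm{Bin}\big(k;2N-n',\tfrac{nz}{2N}\big)\;\mathrm{Bin}\big(K;N+K,\tfrac KN\big).$$
Let $\mathrm{kl}$ denote Bernoulli relative entropy. Stirling's formula gives
$$-\tfrac1n\log F_+\to\mathrm{kl}(z\|p)+p\log\tfrac pz-p+z=\zeta^2p^3+O(p^4),$$
$$-\tfrac1n\log F_-\to(1+\zeta p^2)\,\mathrm{kl}\Big(\tfrac p{1+\zeta p^2}\,\Big\|\,p\Big)=O(p^5).$$

Now apply Lemma A.3 to the independent terms of $\ell$.

- The unflipped ones of block 1 contribute $0$.
- The $k+k'$ flipped coordinates of block 1 fall under case (3).
- All other coordinates have both rates at most $K/N$. Together they contribute $O(K^2/N)=o(1)$ to the mean and the variance.

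Thus $\mathrm{Var}_g\,\ell=O(n)$, and $\ell/n$ converges in probability to a constant that is asymptotic to $\zeta^2p^3$ as $p\to0$. We conclude that
$$Q_E(C_n,C_n^c)\ge Q^\circ\ge e^{-nI_E-o(n)},\qquad I_E\sim\zeta^2p^3\quad(p\to0).\tag{12}$$
By the last claim of Lemma A.3, the same bound holds for EDMALA with small enough $\alpha_a$.

**Flow of DMALA.** A move across the cut between two states off the floor changes the weights of both blocks. From a satellite, every single flip in one of the two blocks leads to the floor. So, up to an error $O(e^{-n^3})$, only moves between $A$ and $B$ contribute. Up to the same error, a move from $A$ to $B$ must delete exactly $K$ ones in block 2.

Fix $v_0>0$. If $|v|\ge v_0$, then (8) and the Chernoff bound show that this event has proposal probability at most $e^{-c(v_0)K}$.

If $|v|<v_0$, consider the numbers of additions and deletions proposed in block 1. They are independent binomials with means
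$$\Lambda_+\le e^{v_0}nz\,(1+o(1)),\qquad\Lambda_-\ge e^{-v_0}np_*,$$
where $p_*=p+\delta p^2+O(p^3)$ is the value of $\sigma(b)$ in (8) at $r=p$. Their difference must be $k'-k$. For any $\mu>0$, this has probability at most
$$\exp\big(-\mu(k'-k)+\Lambda_+(e^\mu-1)+\Lambda_-(e^{-\mu}-1)\big).$$

Take $\mu=(\zeta+\delta/2)p$. Letting $n\to\infty$ and then $v_0\to0$ gives
$$\sup_{\beta>0}Q_\beta(C_n,C_n^c)\le e^{-nI_D+o(n)},\tag{13}$$
where
$$I_D=\mu(p-z)-z(e^\mu-1)+p_*(1-e^{-\mu})=(\zeta+\delta/2)^2p^3+O(p^4).$$

Hence $I_D/I_E\to\nu_-$ as $p\to0$. Fix $p$ and $I$ with $I_E<I<I_D/\nu'$. Then (12) and (13) give the two flow bounds. Lemma A.2(i) with $f=\mathbf 1_{C_n}$ turns (13) into the mixing lower bound for DMALA.

**Mixing of GLU.** Let $(X,X')$ be a uniformly random designated move, so that $X$ and $X'$ are uniform on $A$ and $B$. Consider the chain on $A$ that makes a uniform designated move and then a uniform reversed designated move. We bound its eigenvalues by path coupling.

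Take two states that differ by one transposition within a block, and couple their moves through that transposition until they meet. They remain at most one transposition apart. They meet after the first move with probability at least
$$\min\Big\{\frac KN,\ \frac kn\Big(1-\frac{k'}{2N-n}\Big)\Big\}=n^{-3}.$$
The chain therefore contracts Lipschitz constants for the transposition distance by a factor $1-n^{-3}$. Applying this to an eigenfunction shows that its nontrivial eigenvalues are at most $1-n^{-3}$.

The maximal correlation of $X$ and $X'$ is the square root of the second eigenvalue, so it is at most $1-1/(2n^3)$. For $f:\Theta\to[0,1]$, it follows that
$$\mathcal E_E(f)\ge Q^\circ\,\mathbb E\big(f(X)-f(X')\big)^2\ge\frac{Q^\circ}{2n^3}\Big(\mathrm{Var}f(X)+\mathrm{Var}f(X')+\big(\mathbb Ef(X)-\mathbb Ef(X')\big)^2\Big).$$
The last bracket is at least $\mathrm{Var}_\pi f-\pi((A\cup B)^c)=\mathrm{Var}_\pi f-o(1)$. Lemma A.2(ii), with $\varepsilon/4$ in place of $\varepsilon$, gives $\tau^{\rm lazy}(\varepsilon)=O(n^3/Q^\circ)\le T_n$. This proves (a).

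**Proof of (b).** Keep only block 2. Now $A$ and $B$ are the shells of weights $N$ and $N-K$, with satellites of weights $N-1$ and $N-K+1$. The rates, the floor and $C_n$ are defined as before.

Both $F_+$ and $F_-$ are of order $K^{-1/2}=1/n$, and $\ell\to0$ in probability. Hence $Q_E(C_n,C_n^c)\ge c/n$.

For DMALA, every single flip from a satellite toward the other side of the cut leads to the floor. So again only moves between $A$ and $B$ matter. A fixed $\beta\ne\alpha_*$ has $v\ne0$, and (8) with the Chernoff bound gives $Q_\beta(C_n,C_n^c)\le e^{-c_\beta K}$. $\square$

### A.5 Proof of Theorem 5.4

We may assume $j\le d$. Lemma 4.2 with $t=1/2$ and the Cauchy–Schwarz inequality give
$$\Pr(J\ge j)^2\le\sum_{\|x-x'\|_1\ge j}F(x,x')\,e^{-V(x,x')/4}.$$

Put $\bar s=\min(s,1)$, $r=j/d$ and $\mu=\bar s^2r^2/4\le1/4$. Fix $x$, with rates $p_1,\dots,p_d$. Lemma 4.1 gives $m(a_i(x))\ge\bar sp_i$, so
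$$\sum_{x':\,\|x-x'\|_1\ge j}\bar q(x'\mid x)\,e^{-V/4}\le e^{-\mu j}\prod_i\Big(1+p_i\big(e^{\bar s^2(r^2-p_i^2)/4}-1\big)\Big).$$

For $v\le1/4$ we have $e^v-1\le e^{1/4}\max(v,0)$. For $p\ge0$ we have $p(r^2-p^2)\le2r^3/(3\sqrt3)$. Since $2e^{1/4}/(3\sqrt3)<1/2$, each factor is at most $e^{\bar s^2r^3/8}$.

As $\mu j=d\bar s^2r^3/4$, we obtain
$$\Pr(J\ge j)\le e^{-d\bar s^2r^3/16}=e^{-j^3/(64\bar\eta d^2)}.$$
Integrating over $j>0$ gives $\mathbb EJ\le4\,\Gamma(4/3)\,\bar\eta^{1/3}d^{2/3}$, and $\Gamma(4/3)<1$. $\square$

### A.6 Proofs for the Examples

*Proof of Proposition 6.1.* By Lemma A.3, it suffices to treat GLU. All rates equal $p=R(-1/(2\alpha))$, which can be any number in $(0,1/2)$. Also $F(x,x')=F(x',x)$, and unflipped coordinates have $\ell_i=0$.

For a flipped coordinate, with $c=s^2-1/(2\alpha)$,
$$|\ell_i|=\Big|\log\frac{1+e^{c-su}}{1+e^{c+su}}\Big|\le2s|u|\,e^{c+s|u|}.$$
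Since $s\le1$, (10) and (11) give $\chi:=\mathbb E_g\ell_i\le C_0s^2p^2$ for an absolute constant $C_0$.

Let $S$ be the number of proposed flips, which is binomial with parameters $d$ and $p$. By (9) and Pinsker's inequality, the acceptance probability given $S$ is at least $1-\sqrt{S\chi/2}$. Since $\mathbb ES^{3/2}\le dp\sqrt{1+dp}$,
$$\mathbb EJ\ge dp\Big(1-\sqrt{\chi(1+dp)/2}\Big).$$
Take $p=c_0(\eta/d)^{1/3}$. Then $\chi(1+dp)\le C_0(c_0^2+c_0^3/4)$, so $\mathbb EJ\ge dp/2$ for a small absolute constant $c_0$. $\square$

*Proof of Proposition 6.2.* A state with $j$ ones has mass proportional to $e^{-j(d-j)}$. For large $d$, the states other than $\mathbf 0$ and $\mathbf 1$ therefore have total mass at most $4de^{-d/2}$.

At $\mathbf 0$ and $\mathbf 1$, every logit in (1) equals $2\log d-1/(2\beta)$. So DLP flips all coordinates with probability $1-O(1/d)$, and this move is always accepted, by symmetry. One lazy step from a warm start is then within $O(1/d)$ of $\pi$.

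On the other hand, Theorem 5.4 with $j=d$ gives
$$Q_E(\{\mathbf 0\},\{\mathbf 0\}^c)\le e^{-d/(64\bar\eta)}+4de^{-d/2}\le2e^{-d/(64\bar\eta)}.$$
Lemma A.2(i) with $f=\mathbf 1_{\{\mathbf 0\}}$ completes the proof. $\square$

*Proof of Proposition 6.3.* Take blocks of sizes $n$ and $N=n^5$. Let $K=n^2$ and $B=\Sigma(n/2,K)$. Using disjoint bump functions, we may prescribe the value and the gradient of $U$ freely at every vertex. Set
$$U(\mathbf 1)=0,\qquad U=-L^2\text{ on }B,\qquad U(\mathbf 0)=-2L^2,\qquad U=-3L^2\text{ elsewhere}.$$
At $\mathbf 0$, choose the gradient so that the rates are $1/2$ in block 1 and $K/N$ in block 2. At every other vertex, set $\nabla U=L\mathbf 1$.

Let $L\to\infty$ with $n$ fixed, so that $\pi(\mathbf 1)\to1$. For fixed $y$, the GLU log-acceptance ratio is $U(x')-U(x)+O(L)$. In the limit, every state other than $\mathbf 0$ therefore moves to $\mathbf 1$ in one step. The state $\mathbf 0$ is left with probability at least $\bar q(B\mid\mathbf 0)\ge c/\sqrt{nK}$. So for large $L$, GLU mixes from every state in $O(n^{3/2})$ steps.

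DMALA leaves $\mathbf 0$ with probability at most $q_\beta(B\cup\{\mathbf 1\}\mid\mathbf 0)+2^de^{-L^2}$. By (8), $q_\beta(\mathbf 1\mid\mathbf 0)\le(CK/N)^N$ for a constant $C$. If $|v|\ge s^2/4$, block 2 gives $q_\beta(B\mid\mathbf 0)\le e^{-cK}$. Otherwise, each coordinate of block 1 flips with probability at least $\sigma(s^2/4)>1/2$, and $q_\beta(B\mid\mathbf 0)\le e^{-cn}$. The escape probability is thus exponentially small in $n$, uniformly in $\beta>0$, and the lower bound follows. $\square$
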